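\documentclass{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{alg}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\wto}{\rightharpoonup}

\begin{document}

\title[Forward-Reflected-Backward Splitting in Reflexive Banach Spaces]
{Forward-Reflected-Backward Splitting in Reflexive Banach Spaces:
A Short Proof and a Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Bregman resolvent; forward-reflected-backward splitting; maximal
monotone operator; reflexive Banach space; weak sequential continuity}
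\subjclass[2020]{47H05; 47J25; 65K15}

\begin{abstract}
The main theorem of Izuchukwu, Reich and Shehu (2022) asserts that the Bregman
forward-reflected-backward method converges weakly in every real reflexive
Banach space. We show that it cannot be proved as stated: it is false, even when
the Bregman function $g$ is half the square of an equivalent norm on a Hilbert
space. The original proof uses an Opial-type inequality which holds exactly when
$\nabla g$ is weakly sequentially continuous. With this property in place of
uniform Fr\'echet differentiability, we give a short proof of the theorem, for
constant and self-adaptive step sizes at once. It rests on a single estimate,
which also yields the rate and strong convergence theorems of that paper with no
added hypothesis.
\end{abstract}

\maketitle

\section{Introduction}\label{Se1}

\noindent Let $\X$ be a real reflexive Banach space with dual $\X^*$. Given a
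monotone and $L$-Lipschitz operator $\A:\X\to\X^*$ and a maximal monotone
operator $\B:\X\to2^{\X^*}$, we consider the problem
\begin{equation}\label{MIP}
\text{find } v\in\X \text{ such that } 0\in(\A+\B)v .
\end{equation}
For $\A=0$ the classical method is the proximal point algorithm. In a Hilbert
space it converges weakly \cite{Roc}, but not always strongly \cite{GL,Gul}. Its
Banach space form is
\begin{equation}\label{PPA}
v_{n+1}=\Res^g_{\mu\B}(v_n),\qquad
\Res^g_{\mu\B}:=(\nabla g+\mu\B)^{-1}\circ\nabla g,
\end{equation}
where $g$ is a suitable convex function \cite{BBC}. For $g=\frac12\|\cdot\|^2$,
Kamimura, Kohsaka and Takahashi \cite{KKT} obtained weak convergence in smooth,
uniformly convex spaces whose duality mapping $\nabla g$ is weakly sequentially
continuous.

For general $\A$, Tseng's method \cite{Tseng} evaluates $\A$ twice per step.
Malitsky and Tam \cite{MT} showed that one evaluation suffices in a Hilbert
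space: the iteration
\begin{equation}\label{FRB}
v_{n+1}=(I+\mu\B)^{-1}\big(v_n-\mu(2\A v_n-\A v_{n-1})\big)
\end{equation}
converges weakly for $0<\mu<1/(2L)$. Morin, Banert and Giselsson \cite{MBG} gave
another proof within a more general framework.

Izuchukwu, Reich and Shehu \cite{IRS} carried \eqref{FRB} over to reflexive
spaces (Algorithms \ref{al1} and \ref{al2} below). They assume that
\begin{equation}\label{H}
\begin{gathered}
g \text{ is proper, lower semicontinuous, $\gamma$-strongly convex, Legendre,}\\
\text{strongly coercive and uniformly Fr\'echet differentiable.}
\end{gathered}
\end{equation}
Their main result \cite[Theorem 4.2]{IRS} asserts that the iterates converge
weakly to a solution whenever \eqref{MIP} is solvable and $0<\mu<\gamma/(2L)$.
The last step of its proof uses \cite[Lemma 2.4]{IRS}, according to which the
Bregman distance $D_g$ satisfies
\begin{equation}\label{O}
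x_n\wto u\ne x\quad\Longrightarrow\quad
\limsup_{n\to\infty}D_g(u,x_n)<\limsup_{n\to\infty}D_g(x,x_n).
\end{equation}
The known Bregman--Opial inequality, however, has $x_n$ in the \emph{first}
argument of $D_g$; see \cite{NWY} and \cite[Lemma 2.2]{MKCD}.

In this paper we show that this gap cannot be filled, and we give a short proof
of the corrected statement.
\begin{itemize}
\item Under \eqref{H} alone, \cite[Theorem 4.2]{IRS} is false, already for
\eqref{PPA} (Theorem \ref{counter}). Thus we do not prove it at its stated
strength, and no such proof exists.
\item It is true if $\nabla g$ is weakly sequentially continuous, and then
uniform differentiability is not needed (Theorem \ref{weak}). This covers every
$g$ for which the argument of \cite{IRS} is valid, because under \eqref{H} this
continuity is equivalent to \eqref{O} (Proposition \ref{equiv}).
\item With no added hypothesis, all weak cluster points are solutions, and the
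rate and strong convergence theorems of \cite{IRS} hold (Theorems \ref{cluster},
\ref{rate} and \ref{strong}).
\end{itemize}

Our energy is, up to a constant in one term, the Lyapunov function of
\cite{MT,IRS}, and the corrected iterate $p_n$ below is the Bregman form of the
one in \cite{MBG}. The simplification comes from treating the energy as a
function on the whole space, rather than evaluating it only at a solution.
Consecutive energies then differ by an affine function whose slope is a multiple
of a value of $\A+\B$, and one lower bound for the energy gives all the
estimates.

Section \ref{Se2} collects the tools and Section \ref{Se3} recalls the two
methods. The convergence theorems are proved in Section \ref{Se4}. Section
\ref{Se5} contains the counterexample, and Section \ref{Se6} concludes.

\section{Preliminaries}\label{Se2}

\noindent Let $g:\X\to\R$ be G\^ateaux differentiable. Its Bregman distance is
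$$D_g(x,y):=g(x)-g(y)-\langle\nabla g(y),x-y\rangle .$$
We assume throughout that $g$ is $\gamma$-strongly convex for some $\gamma>0$,
that is,
\begin{equation}\label{sc}
D_g(x,y)\ge\frac\gamma2\|x-y\|^2\qquad\forall x,y\in\X .
\end{equation}
Then $g$ is lower semicontinuous and strictly convex, its conjugate $g^*$ is
finite everywhere, and adding \eqref{sc} to its symmetric version gives
\begin{equation}\label{sm}
\langle\nabla g(x)-\nabla g(y),x-y\rangle\ge\gamma\|x-y\|^2 .
\end{equation}
(The value $+\infty$ is formally allowed in \cite{IRS}, but the algorithms there
evaluate $\nabla g$ at an arbitrary starting point, so $g$ is finite.) We call
$\nabla g$ \emph{weakly sequentially continuous} if $x_n\wto x$ implies
$\nabla g(x_n)\wto\nabla g(x)$. A \emph{weak cluster point} is the weak limit of
a subsequence.

Recall that an operator is monotone if $\langle w-w',x-x'\rangle\ge0$ for all
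pairs $(x,w)$, $(x',w')$ in its graph, and $\tau$-strongly monotone ($\tau>0$)
if the left side is at least $\tau\|x-x'\|^2$. It is maximal monotone if it has
no proper monotone extension. The following classical fact is what makes the
algorithms well defined.

\begin{lemma}[see \cite{BBC,BWY}]\label{onto}
If $g$ is as above, $\B$ is maximal monotone and $\lambda>0$, then the range of
$\nabla g+\lambda\B$ is $\X^*$.
\end{lemma}

By \eqref{sm}, the operator $\nabla g+\lambda\B$ is $\gamma$-strongly monotone.
Its inverse is therefore a single-valued $\gamma^{-1}$-Lipschitz map on $\X^*$.
This lets us avoid the sum theorem for maximal monotone operators, by the usual
contraction argument for Lipschitz perturbations (cf.\ \cite{Bre}).

\begin{lemma}\label{minty}
Let $\A$ be $L$-Lipschitz, let $\B$ be maximal monotone and let $u\in\X$. If
$\langle w,x-u\rangle\ge0$ whenever $w\in(\A+\B)x$, then $0\in(\A+\B)u$.
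\end{lemma}

\begin{proof}
For $0<\lambda<\gamma/L$, the map
$x\mapsto(\nabla g+\lambda\B)^{-1}(\nabla g(u)-\lambda\A x)$ is a contraction of
$\X$. Its fixed point $x$ satisfies
$w:=\lambda^{-1}(\nabla g(u)-\nabla g(x))\in(\A+\B)x$. By \eqref{sm},
$0\le\lambda\langle w,x-u\rangle\le-\gamma\|x-u\|^2$. Hence $x=u$ and $w=0$.
\end{proof}

The next fact is needed only for the counterexample.

\begin{lemma}[{\cite[Theorem 18.15]{BC}}]\label{dual}
Let $f$ be a proper, convex and lower semicontinuous function on a Hilbert
space, and let $\beta>0$. Then $f$ is finite and Fr\'echet differentiable
everywhere, with a $\beta$-Lipschitz gradient, if and only if $f^*$ is
$\beta^{-1}$-strongly convex.
\end{lemma}

\section{The Methods}\label{Se3}

\noindent The following assumption is in force in Sections \ref{Se3} and
\ref{Se4}. It is weaker than the standing assumptions of \cite{IRS}.

\begin{ass}\label{ass}
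The space $\X$ is a real reflexive Banach space, and
\begin{itemize}
\item[(a)] $g:\X\to\R$ is G\^ateaux differentiable and $\gamma$-strongly convex;
\item[(b)] $\A$ is monotone and $L$-Lipschitz, and $\B$ is maximal monotone;
\item[(c)] the solution set $Z:=(\A+\B)^{-1}(0)$ is nonempty.
\end{itemize}
\end{ass}

Both methods of \cite{IRS} start from arbitrary $v_0,v_1\in\X$ and, for $n\ge1$,
set
\begin{equation}\label{it}
\begin{aligned}
e_n&:=\mu_{n-1}(\A v_n-\A v_{n-1}),\\
v_{n+1}&:=(\nabla g+\mu_n\B)^{-1}\big(\nabla g(v_n)-\mu_n\A v_n-e_n\big).
\end{aligned}
\end{equation}
(In \cite{IRS} the inverse is written as $\Res^g_{\mu_n\B}\circ\nabla g^*$.)
They differ only in the step sizes.

\begin{alg}\label{al1}
Choose $0<\mu<\gamma/(2L)$ and run \eqref{it} with $\mu_n\equiv\mu$.
\end{alg}

\begin{alg}\label{al2}
Choose $0<\alpha<\gamma/2$, $\mu_0,\mu_1>0$ and $d_n\ge0$ with
$\sum_nd_n<\infty$. Run \eqref{it} with
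$$\mu_{n+1}:=\min\left\{\frac{\alpha\|v_{n+1}-v_n\|}{\|\A v_{n+1}-\A v_n\|},\
\mu_n+d_n\right\},\qquad n\ge1,$$
where the quotient is read as $+\infty$ if $\A v_{n+1}=\A v_n$.
\end{alg}

These ranges contain all the values of $\mu$ and $\alpha$ admitted in the
theorems of \cite{IRS}.

\begin{remark}\label{steps}
We use only two properties of the step sizes: $\inf_n\mu_n>0$, and there are
$\kappa\in(0,\gamma/2)$ and $n_0\ge1$ such that
\begin{equation}\label{err}
\|e_n\|\le\kappa\|v_n-v_{n-1}\|\qquad\forall n\ge n_0 .
\end{equation}
For Algorithm \ref{al1}, take $\kappa=\mu L$. For Algorithm \ref{al2}, induction
gives $\mu_n\ge\min\{\mu_1,\alpha/L\}$ for $n\ge1$, and $\mu_n-\sum_{k<n}d_k$ is
nonincreasing. So $\{\mu_n\}$ has a positive limit, as noted in \cite{IRS}.
Since $\|e_n\|\le\alpha(\mu_{n-1}/\mu_n)\|v_n-v_{n-1}\|$ for $n\ge2$, any
$\kappa\in(\alpha,\gamma/2)$ will do.
\end{remark}

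\section{Convergence Results}\label{Se4}

\noindent In this section $\{v_n\}$ is generated by either algorithm. Put
$p_n:=\nabla g(v_n)-e_n$. Then \eqref{it} says that
$p_n-\mu_n\A v_n-\nabla g(v_{n+1})\in\mu_n\B v_{n+1}$. Adding $\mu_n\A v_{n+1}$
to both sides, we get
\begin{equation}\label{incl}
w_n:=\frac{p_n-p_{n+1}}{\mu_n}\in(\A+\B)v_{n+1}.
\end{equation}
For $x\in\X$, define the energy
$$E_n(x):=D_g(x,v_n)+\langle e_n,x-v_n\rangle+\frac\kappa2\|v_n-v_{n-1}\|^2 ,$$
and note that
\begin{equation}\label{aff}
E_n(x)=g(x)-\langle p_n,x\rangle+(\text{a term independent of }x).
\end{equation}

\subsection{Weak Convergence}

\begin{lemma}\label{key}
Let Assumption \ref{ass} hold and let $z\in Z$. Then $\{E_n(z)\}$ converges,
$\{v_n\}$ is bounded, $\sum_n\|v_{n+1}-v_n\|^2<\infty$, $e_n\to0$ and
$\langle w_n,v_{n+1}-z\rangle\to0$.
\end{lemma}

\begin{proof}
Let $n\ge n_0$. By \eqref{err},
$|\langle e_n,x-v_n\rangle|\le\frac\kappa2\|v_n-v_{n-1}\|^2
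+\frac\kappa2\|x-v_n\|^2$. So \eqref{sc} gives
\begin{equation}\label{low}
E_n(x)\ge\frac{\gamma-\kappa}{2}\|x-v_n\|^2\qquad\forall x\in\X .
\end{equation}
By \eqref{aff}, the function $E_n-E_{n+1}$ is affine with slope $-\mu_nw_n$.
Compare its values at $z$ and at $v_{n+1}$, using \eqref{low} and
$E_{n+1}(v_{n+1})=\frac\kappa2\|v_{n+1}-v_n\|^2$:
\begin{align*}
E_n(z)-E_{n+1}(z)
&=E_n(v_{n+1})-E_{n+1}(v_{n+1})+\mu_n\langle w_n,v_{n+1}-z\rangle\\
&\ge\Big(\frac\gamma2-\kappa\Big)\|v_{n+1}-v_n\|^2
+\mu_n\langle w_n,v_{n+1}-z\rangle .
\end{align*}
Both terms in the last line are nonnegative, the second by \eqref{incl} and the
monotonicity of $\A+\B$. Hence the nonnegative sequence $\{E_n(z)\}_{n\ge n_0}$
is nonincreasing, and both terms are summable. The remaining claims follow from
\eqref{low} with $x=z$ and from Remark \ref{steps}.
\end{proof}

\begin{theorem}\label{weak}
Let Assumption \ref{ass} hold and let $\nabla g$ be weakly sequentially
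continuous. Then the sequence $\{v_n\}$ generated by Algorithm \ref{al1} or
Algorithm \ref{al2} converges weakly to a point of $Z$.
\end{theorem}

\begin{proof}
Fix $z\in Z$ and let $v_{n_j}\wto u$. By Lemma \ref{key}, $v_{n_j+1}\wto u$ and
$e_n\to0$. Thus $p_{n_j}$ and $p_{n_j+1}$ both converge weakly to $\nabla g(u)$,
and so $w_{n_j}\wto0$. If $w\in(\A+\B)x$, then monotonicity and \eqref{incl}
give
\begin{equation}\label{lim}
\langle w,x-v_{n+1}\rangle\ge\langle w_n,x-v_{n+1}\rangle
=\langle w_n,x-z\rangle-\langle w_n,v_{n+1}-z\rangle .
\end{equation}
Along $\{n_j\}$ the right side tends to $0$, so $\langle w,x-u\rangle\ge0$.
By Lemma \ref{minty}, $u\in Z$.

Let $u$ and $u'$ be weak cluster points. Both lie in $Z$, so $E_n(u)-E_n(u')$
converges. By \eqref{aff}, so does $\langle p_n,u-u'\rangle$. Taking its limit
along the two subsequences, we find
$\langle\nabla g(u),u-u'\rangle=\langle\nabla g(u'),u-u'\rangle$, and \eqref{sm}
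gives $u=u'$. Since $\{v_n\}$ is bounded and $\X$ is reflexive, $v_n\wto u$.
\end{proof}

\begin{remark}
The continuity hypothesis is a real restriction. It holds in finite dimensions,
and for $g=\frac12\|\cdot\|^2$ on a Hilbert space, where we recover
\cite[Corollary 2.6]{MT}. The last paragraph of the proof is the familiar
Bregman form of Opial's argument \cite{Opial}; cf.\ \cite{BBC,KKT}. Taking
$\A=0$, or taking for $\B$ the normal cone of a nonempty closed convex set, gives
corrected versions of \cite[Corollaries 4.5, 4.7 and 4.8]{IRS}.
\end{remark}

\begin{remark}
The proofs in \cite{MT,IRS} use the monotonicity of $\A$ and of $\B$ separately
and rearrange the result into a preliminary inequality with several cross terms.
They then estimate cross terms twice, once for the decrease of the energy and
once for its positivity. Here there is no preliminary inequality, and both
estimates are instances of \eqref{low}. The proof in \cite{MBG} expands squared
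Hilbert norms, so it is tied to an inner product. All three proofs quote or
assume the maximality of the sum. The proof in \cite{IRS} also needs a
boundedness lemma for Bregman distances, the uniform continuity of $\nabla g$
and a second computation for the adaptive steps. None of these is invoked above.
\end{remark}

Under the original hypothesis \eqref{H}, the following part of the conclusion
survives.

\begin{theorem}\label{cluster}
Let Assumption \ref{ass} hold and let $g$ be uniformly Fr\'echet differentiable
on bounded sets. Then $\{v_n\}$ is bounded and all its weak cluster points lie
in $Z$. In particular, if \eqref{MIP} has a unique solution, then $\{v_n\}$
converges weakly to it.
\end{theorem}

\begin{proof}
For $x,y,k\in\X$, convexity gives
$$g(x+k)\ge g(x)+\langle\nabla g(x),k\rangle
\ge g(y)+\langle\nabla g(y),x-y\rangle+\langle\nabla g(x),k\rangle ,$$
so $\langle\nabla g(x)-\nabla g(y),k\rangle\le D_g(x+k,y)$. For
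$\|k\|=\|x-y\|\to0$ the right side is $o(\|x-y\|)$, uniformly for $y$ in a
bounded set. Hence $\nabla g$ is uniformly continuous on bounded sets. Lemma
\ref{key} now gives $\|w_n\|\to0$, and we conclude from \eqref{lim} and Lemma
\ref{minty} as before.
\end{proof}

\subsection{Rate of Convergence}
The next result contains \cite[Theorems 4.9 and 4.10]{IRS}, where the rate is
$\mathcal O(1/\sqrt n)$.

\begin{theorem}\label{rate}
Under Assumption \ref{ass},
$\min_{1\le j\le n}\|v_{j+1}-v_j\|=o(1/\sqrt n)$.
\end{theorem}

\begin{proof}
By Lemma \ref{key},
$\frac n2\min_{1\le j\le n}\|v_{j+1}-v_j\|^2
\le\sum_{j>n/2}\|v_{j+1}-v_j\|^2\to0$.
\end{proof}

\subsection{Strong Convergence}
If $\A$ or $\B$ is strongly monotone, then so is their sum. Hence the next
result contains \cite[Theorems 4.13 and 4.14]{IRS}.

\begin{theorem}\label{strong}
Let Assumption \ref{ass} hold and let $\A+\B$ be $\tau$-strongly monotone. Then
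$\{v_n\}$ converges strongly to the unique point $z$ of $Z$.
\end{theorem}

\begin{proof}
By \eqref{incl} and Lemma \ref{key},
$\tau\|v_{n+1}-z\|^2\le\langle w_n,v_{n+1}-z\rangle\to0$.
\end{proof}

\section{A Counterexample to the Original Statement}\label{Se5}

\noindent We first show that the hypothesis of Theorem \ref{weak} is exactly the
one used implicitly in \cite{IRS}.

\begin{prop}\label{equiv}
Let $g:\X\to\R$ satisfy \eqref{H}. Then \eqref{O} holds if and only if
$\nabla g$ is weakly sequentially continuous.
\end{prop}

\begin{proof}
By the proof of Theorem \ref{cluster}, $\nabla g$ is uniformly continuous, hence
bounded, on balls. Let $x_n\wto u$. Then $\{\nabla g(x_n)\}$ is bounded. So is
$\{D_g(u,x_n)\}$, since
$0\le D_g(u,x_n)\le\langle\nabla g(u)-\nabla g(x_n),u-x_n\rangle$. Along any
subsequence on which $\nabla g(x_n)\wto\xi$, we have
$$D_g(x,x_n)-D_g(u,x_n)\to g(x)-g(u)-\langle\xi,x-u\rangle .$$
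Thus the inequality in \eqref{O} holds for this subsequence and all $x\ne u$ if
and only if this limit is positive for all $x\neq u$. As $g$ is differentiable
and strictly convex, this happens if and only if $\xi=\nabla g(u)$. Since $\X^*$
is reflexive, the assertion follows.
\end{proof}

The counterexample starts from a proximal point sequence in a Hilbert space which
does not converge in norm. We then perturb $g$ so that an oscillating quadratic
function of this sequence becomes a coordinate of the iterates.

Sequences of this kind go back to \cite{GL,Gul}. We follow the scheme of
Bauschke and Tung \cite{BT}: move along a curve, make each step orthogonal to the
new point, and extend the resulting monotone set. Using exponentials in place of
their Gaussian curve reduces the verification to one identity. In the real space
$H:=L^2(0,\infty)$, set
$$y_n(t):=c_n\exp(-nt),\qquad c_n:=\prod_{k=1}^n\frac{2k}{2k-1}\qquad(n\ge1),$$
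and $b_n:=y_{n-1}-y_n$ for $n\ge2$. Let $K:H\to H$ be multiplication by
$\cos(\log t)$.

\begin{lemma}\label{orbit}
\begin{itemize}
\item[(i)] For all $n,m\ge2$, we have $\langle b_n,y_n\rangle=0$ and
$\langle b_n-b_m,y_n-y_m\rangle\ge0$.
\item[(ii)] The real sequence
$\sigma_n:=\langle Ky_n,y_n\rangle/(1+\|y_n\|^2)$ does not converge.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Since $\langle y_n,y_m\rangle=c_nc_m/(n+m)$ and
$c_{n-1}=\frac{2n-1}{2n}c_n$,
$$\langle b_n,y_m\rangle
=c_nc_m\left(\frac{2n-1}{2n(n+m-1)}-\frac1{n+m}\right)
=\frac{c_nc_m(n-m)}{2n(n+m)(n+m-1)} .$$
This vanishes for $m=n$. Therefore
$$\langle b_n-b_m,y_n-y_m\rangle=-\langle b_n,y_m\rangle-\langle b_m,y_n\rangle
=\frac{c_nc_m(n-m)^2}{2nm(n+m)(n+m-1)}\ge0 .$$

(ii) By Wallis' product, $\|y_n\|^2=c_n^2/(2n)\to\pi/2$. With $i=\sqrt{-1}$ and
$\theta:=\arg\Gamma(1+i)$,
\begin{align*}
\langle Ky_n,y_n\rangle
&=c_n^2\operatorname{Re}\int_0^\infty t^{i}\exp(-2nt)\,dt
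=c_n^2\operatorname{Re}\frac{\Gamma(1+i)}{(2n)^{1+i}}\\
&=\|y_n\|^2\,|\Gamma(1+i)|\cos\big(\log(2n)-\theta\big).
\end{align*}
The Gamma function has no zeros. Since $\log(2n)\to\infty$ with increments
tending to $0$, the cosine has both $1$ and $-1$ as cluster points.
\end{proof}

\begin{theorem}\label{counter}
There are a Hilbert space $\X$, a function $g:\X\to\R$ satisfying \eqref{H}, a
maximal monotone operator $\B$ with $\B^{-1}(0)\ne\emptyset$ and a point $v_1$
such that the sequence $v_{n+1}=\Res^g_{\B}(v_n)$ does not converge weakly.
Moreover, $\nabla g$ is Lipschitz on $\X$, and $g$ is half the square of an
equivalent norm. Consequently, Theorems 4.2 and 4.3 and Corollary 4.5 of
\cite{IRS} are false as stated.
\end{theorem}

\begin{proof}
Let $\X:=H\times\R\times\R$ with its Hilbert norm, and identify $\X^*$ with
$\X$.

\emph{The function.} Put $q(0):=0$ and
$$q(\xi):=\frac{s\,r\,\langle Ky,y\rangle}{\|\xi\|^2}\qquad
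\text{for }\xi=(y,s,r)\ne0 .$$
The numerator is a continuous homogeneous polynomial of degree four. Thus $q$ is
smooth away from $0$, and $q(\lambda\xi)=\lambda^2q(\xi)$ for all
$\lambda\in\R$. By the quotient rule, $q$ and its first two derivatives are
bounded on the unit sphere by some $M>0$. By homogeneity,
$$|q(\xi)|\le M\|\xi\|^2,\qquad\|\nabla q(\xi)\|\le M\|\xi\|,\qquad
\|\nabla^2q(\xi)\|\le M\qquad(\xi\ne0).$$
The first two bounds show that $q$ is $C^1$ on $\X$ with $\nabla q(0)=0$. The
third shows that $\nabla q$ is $M$-Lipschitz on segments avoiding $0$, and hence
on $\X$ by continuity. Set
$$\varepsilon:=\frac1{2M},\qquad h:=\frac12\|\cdot\|^2+\varepsilon q,\qquad
g:=h^* .$$
Then $h$ is $\frac12$-strongly convex and $\nabla h$ is $\frac32$-Lipschitz. By
Lemma \ref{dual}, applied to $h$ and to $g$, the function $g$ is
$\frac23$-strongly convex, finite and differentiable, and
$\nabla g=(\nabla h)^{-1}$ is $2$-Lipschitz. Hence
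\begin{equation}\label{two}
\tfrac13\|x-x'\|^2\le D_g(x,x')\le\|x-x'\|^2\qquad\forall x,x'\in\X .
\end{equation}
So $g$ is strongly coercive and uniformly Fr\'echet differentiable on all of
$\X$. It is Legendre because $g$ and $g^*=h$ are differentiable everywhere. This
proves \eqref{H} with $\gamma=\frac23$.

Like $h$, the function $g$ is even and homogeneous of degree two. Thus
$\sqrt{2g}$ is the Minkowski functional of the symmetric convex set
$\{2g\le1\}$. By \eqref{two} with $x'=0$, it is an equivalent norm.

\emph{The sequence.} Let $\xi_n:=(y_n,0,1)$ and $v_n:=\nabla h(\xi_n)$. The
factor $s$ in $q$ vanishes at $\xi_n$, so $\nabla q(\xi_n)=(0,\sigma_n,0)$.
Therefore
$$v_n=(y_n,\varepsilon\sigma_n,1),\qquad\nabla g(v_n)=(y_n,0,1).$$
By Lemma \ref{orbit}(ii), the second coordinate of $v_n$ does not converge. So
$\{v_n\}$ does not converge weakly.

\emph{The operator.} Let $z:=(0,0,1)$. By Lemma \ref{orbit}(i), the set
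$$\{(z,0)\}\cup\big\{\big(v_n,(b_n,0,0)\big):n\ge2\big\}\subset\X\times\X^*$$
is monotone, since only the $H$-components contribute to the pairings. By Zorn's
lemma, it lies in the graph of a maximal monotone operator $\B$. Then
$0\in\B z$, and
$$\nabla g(v_n)-\nabla g(v_{n+1})=(b_{n+1},0,0)\in\B v_{n+1}\qquad(n\ge1).$$
This means that $v_{n+1}=\Res^g_\B(v_n)$.

\emph{The parameters.} Take $\A=0$, $L=\frac16$ and $v_0=v_1$. Then $\{v_n\}$ is
generated by Algorithm \ref{al1} with $\mu=1$. The condition
$\mu\in[\delta,\gamma(1-2\delta)/(2L)]$ of \cite[Theorem 4.2]{IRS} holds with
$\delta=\frac1{10}$. The same sequence is generated by Algorithm \ref{al2} with
$\mu_0=\mu_1=1$, $d_n=0$ and $\alpha=\frac15$. The condition
$\alpha\in(\delta,\gamma(1-2\delta)/2)$ of \cite[Theorem 4.3]{IRS} holds with
the same $\delta$.
\end{proof}

\begin{remark}
The choice $\A=0$ is not essential. The monotone operator
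$\A(y,s,r):=\frac16(0,0,r-1)$ has Lipschitz constant exactly $\frac16$ and
vanishes at $z$ and at every $v_n$. It therefore produces the same iterates.
\end{remark}

\section{Conclusions}\label{Se6}

\noindent The convergence theory of both methods follows from the lower bound
\eqref{low} and the fact that consecutive energies differ by an affine function.
Boundedness, the rate $o(1/\sqrt n)$ and strong convergence under strong
monotonicity require only that $g$ be G\^ateaux differentiable and strongly
convex. Weak convergence of the whole sequence holds if, in addition, $\nabla g$
is weakly sequentially continuous. We do not claim that this condition is
necessary for each individual $g$. Theorem \ref{counter} shows, however, that it
cannot be omitted, nor replaced by the Lipschitz continuity of $\nabla g$.

\begin{thebibliography}{99}

\bibitem{BBC} H. H. Bauschke, J. M. Borwein and P. L. Combettes, Bregman
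monotone optimization algorithms, \emph{SIAM J. Control Optim.} 42 (2003),
596--636.

\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and
Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

\bibitem{BT} H. H. Bauschke and T. T. Tung, Ces\`aro means of firmly
nonexpansive iterates need not converge strongly, arXiv:2605.25491 (2026).

\bibitem{BWY} H. H. Bauschke, X. Wang and L. Yao, General resolvents for
monotone operators: characterization and extension, in \emph{Biomedical
Mathematics: Promising Directions in Imaging, Therapy Planning, and Inverse
Problems}, Medical Physics Publishing, 2010.

\bibitem{Bre} H. Br\'ezis, \emph{Op\'erateurs maximaux monotones et semi-groupes
de contractions dans les espaces de Hilbert}, North-Holland, 1973.

\bibitem{GL} A. Genel and J. Lindenstrauss, An example concerning fixed points,
\emph{Israel J. Math.} 22 (1975), 81--86.

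\bibitem{Gul} O. G\"uler, On the convergence of the proximal point algorithm for
convex minimization, \emph{SIAM J. Control Optim.} 29 (1991), 403--419.

\bibitem{IRS} C. Izuchukwu, S. Reich and Y. Shehu, Convergence of two simple
methods for solving monotone inclusion problems in reflexive Banach spaces,
arXiv:2206.08240 (2022). Statements and numbering refer to the arXiv text.

\bibitem{KKT} S. Kamimura, F. Kohsaka and W. Takahashi, Weak and strong
convergence theorems for maximal monotone operators in a Banach space,
\emph{Set-Valued Anal.} 12 (2004), 417--429.

\bibitem{MT} Y. Malitsky and M. K. Tam, A forward-backward splitting method for
monotone inclusions without cocoercivity, \emph{SIAM J. Optim.} 30 (2020),
1451--1472.

\bibitem{MBG} M. Morin, S. Banert and P. Giselsson, Nonlinear forward-backward
splitting with momentum correction, arXiv:2112.00481.

\bibitem{MKCD} K. Muangchoo, P. Kumam, Y. J. Cho and S. Dhompongsa,
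Approximating fixed points of Bregman generalized $\alpha$-nonexpansive
mappings, arXiv:1811.11954.

\bibitem{NWY} E. Naraghirad, N.-C. Wong and J.-C. Yao, Applications of
Bregman-Opial property to Bregman nonspreading mappings in Banach spaces,
\emph{Abstr. Appl. Anal.} 2014, Article ID 272867.

\bibitem{Opial} Z. Opial, Weak convergence of the sequence of successive
approximations for nonexpansive mappings, \emph{Bull. Amer. Math. Soc.} 73
(1967), 591--597.

\bibitem{Roc} R. T. Rockafellar, Monotone operators and the proximal point
algorithm, \emph{SIAM J. Control Optim.} 14 (1976), 877--898.

\bibitem{Tseng} P. Tseng, A modified forward-backward splitting method for
maximal monotone mappings, \emph{SIAM J. Control Optim.} 38 (2000), 431--446.

\end{thebibliography}

\end{document}
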